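\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\hB}{\widehat{B}}
\newcommand{\Bs}{B^\star}
\newcommand{\ths}{\theta^\star}
\newcommand{\hth}{\hat\theta}
\newcommand{\Ths}{\Theta^\star}
\newcommand{\hTh}{\widehat{\Theta}}
\newcommand{\SD}{\mathrm{SD}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\F}{\mathrm{F}}

\begin{document}
\title{Multi-Task Reinforcement Learning with Low Rank Rewards:
A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
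In multi-task reinforcement learning with low rank rewards, $T$ linear
Markov Decision Processes share their dynamics, and their
$d$-dimensional reward parameters lie in a common subspace. Guo and
Moothedath proposed a spectral algorithm for this problem and stated
bounds on its subspace error, parameter error and regret. We show that
these bounds are false for the algorithm as printed, already on a
two-armed bandit. After inserting one line into the algorithm, we prove
all three, with no additional hypothesis and no loss in sample size,
accuracy or confidence. The proof tracks a single integer, the
dimension of the span of the observed features. It needs no
$\epsilon$-net, no Hoeffding or Bernstein inequality and no
$\sin\Theta$ theorem. We also determine exactly when the original
estimator finds the correct subspace, and give a short analysis of it
in that case.
\end{abstract}

\section{Introduction}
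Agents that act in one environment with different goals can be modeled
by Markov Decision Processes (MDPs) with common transitions and separate
rewards. If the rewards are linear in known features and their
parameters form a low-rank matrix, it is natural to estimate that matrix
first and then plan for each task \cite{nagaraj}.

The MTRL-RL algorithm of Guo and Moothedath \cite{gm} does this with one
singular value decomposition (SVD) followed by least squares. Their main
result states that, without Gaussian features or incoherence, the
reward parameters are recovered to accuracy $1.12\delta_0\sqrt d$ and
the regret is $O(NTH\sqrt d\delta_0)$. The argument combines three
$\epsilon$-net estimates, Wedin's theorem, an expansion of the least
squares solution and an induction over the horizon.
\emph{How much of this is needed?}

Very little is needed, but the statement must be corrected first. The
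matrix decomposed in \cite{gm} has mean $\Sigma\Ths$, where $\Sigma$ is
the second moment matrix of the features and the columns of $\Ths$ are
the reward parameters. The proof there identifies the column space of
$\Sigma\Ths$ with that of $\Ths$. These spaces differ in general, and
the conclusions fail as well. The literal statement therefore has no
proof, and either the algorithm or the hypotheses must change. We carry
out both corrections.

The contributions of this paper are the following.
\begin{itemize}
\item We insert one line into MTRL-RL and prove Theorems~1--3 of
\cite{gm} for the resulting algorithm, under the original hypotheses
and with slightly better bounds
(Theorems~\ref{thm:sd}--\ref{thm:reg}). Since rewards are
deterministic, a task whose features span $\bR^d$ reveals its parameter
exactly. It remains only to count the tasks whose features do not span.
The sole outside result used is the optimality of the truncated SVD.
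\item We give a counterexample to all three statements for the
algorithm as printed (Proposition~\ref{prop:counter}).
\item We show that the unchanged estimator finds the correct subspace
precisely when $\Sigma$ preserves that subspace, and we bound its error
in that case (Theorem~\ref{thm:orig}). This supplement is not used in
the main proof.
\end{itemize}

\noindent{\bf Organization:} Section~\ref{sec:rel} discusses earlier
work, Section~\ref{sec:prob} fixes the model, and Section~\ref{sec:alg}
gives the algorithm and the claims of \cite{gm}.
Section~\ref{sec:analysis} contains the whole main proof.
Section~\ref{sec:orig} treats the original estimator, and
Section~\ref{sec:concl} concludes.

\section{Related Work}\label{sec:rel}
\noindent{\bf Low-rank reinforcement learning:} The model, the
four-stage scheme and the exploration condition are due to Nagaraj et
al.~\cite{nagaraj}, whose estimator is not claimed to run in polynomial
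time. The spectral estimator and the guarantees studied here come from
\cite{gm}. We know of no other analysis of them. Our passage from reward
error to value error is the standard simulation argument \cite{ks},
which is proved by induction in \cite[Lemma~3]{gm}.

\noindent{\bf Low-rank matrix recovery:} Neither the bias nor its remedy
is new in multi-task regression. Zhang et al.~\cite{zhang} show that
non-isotropic features bias alternating descent, and they precondition
by the inverse sample covariance of each task. The SVD of task-wise
least squares estimates, which is our corrected estimator, appears in
\cite{tian,cai}. Cai et al.~\cite{cai} also distinguish the parameter
subspace from its image under the covariance. These works allow noise
and rely on concentration of well-conditioned designs.
Proposition~\ref{prop:svd} below is a standard truncation argument, used
for example in \cite{boursier}.

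\noindent{\bf Spans of random vectors:} Exposing vectors one at a time
and bounding the chance that each stays in the current span is a
classical method for random matrices; see \cite{taovu}. Our potential
function argument is an instance of multiplicative drift \cite{doerr}.
Yaskov \cite{yaskov} bounds the least eigenvalue of an isotropic sample
covariance under a first-moment condition like ours, by a barrier
method. Spanning and noiseless regression are used in reinforcement
learning in \cite{mhammedi}. What we add is the elementary bound of
Lemma~\ref{lem:span} and the observation that it yields all three
guarantees.

\section{Problem Formulation}\label{sec:prob}
\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_\F$
for the Frobenius norm, and $e_i$ for the coordinate vectors. A matrix
$M$ has pseudoinverse $M^\dagger$, column space $\col(M)$ and $r$-th
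largest singular value $\sigma_r(M)$. For matrices with orthonormal
columns, $\SD(B_1,B_2)=\|(I-B_1B_1^\top)B_2\|$. Logarithms are natural.

\subsection{Multi-Task Reinforcement Learning}
There are $T$ episodic MDPs of horizon $H$. They have the same finite
state and action spaces, initial distribution and transitions. Task $t$
has a deterministic reward $R_{ht}(s,a)\in[0,1]$ at step $h$. Its
expected total reward from initial state $s$ under policy $\Pi$ is
$V_t^\Pi(s)$, and $V_t^\star(s)=\max_\Pi V_t^\Pi(s)$.

\subsection{Linear MDP}
For a known feature map $\psi$ with values in $\bR^d$,
\begin{gather*}
R_{ht}(s,a)=\langle\ths_{ht},\psi(s,a)\rangle,\\
\|\psi(s,a)\|\le1,\qquad \|\ths_{ht}\|\le\sqrt d.
\end{gather*}
The transitions are linear in a second feature map, which plays no role
in the analysis. Let $\Ths_h=[\ths_{h1},\dots,\ths_{hT}]\in\bR^{d\times
T}$. This is the transpose of the matrix so named in \cite{gm}.

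\begin{assumption}\label{as:rank}
Each $\Ths_h$ has rank $r$, where $1\le r\le\frac12\min(T,d)$.
\end{assumption}

Let $\Bs_h\in\bR^{d\times r}$ be an orthonormal basis of $\col(\Ths_h)$,
and put $\sigma_h=\sigma_r(\Ths_h)$. Note that
\begin{equation}\label{eq:sigma}
\sigma_h^2\le\|\Ths_h\|_\F^2\le Td.
\end{equation}

\subsection{Learning Objective}
The learner outputs estimates $\hB_h$ and $\hth_{ht}$, and a policy
$\hat\Pi^\star(t)$ for each task. Over $N$ episodes with initial states
$s_1^n$, its regret is
\[
\Reg(N,T)=\sum_{n=1}^N\sum_{t=1}^T
\Big(V_t^\star(s_1^n)-V_t^{\hat\Pi^\star(t)}(s_1^n)\Big).
\]

\section{The MTRL-RL Algorithm and Its Correction}\label{sec:alg}
MTRL-RL has four stages. Stage~1 uses reward-free exploration to build
a planner. As in \cite{gm}, the planner is taken to return an optimal
policy for any reward supplied to it. Stage~2 builds an exploration
policy $\hat\Pi$. The analysis in \cite{gm} starts from the following
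property of $\hat\Pi$, which it imports from \cite{nagaraj}. We start
from the same point.

\begin{assumption}\label{as:cover}
There is $\zeta>0$ such that, at every step, the feature $\psi$ observed
under $\hat\Pi$ satisfies $\bE|\langle\psi,x\rangle|\ge\zeta/\sqrt d$
for all unit vectors $x$.
\end{assumption}

An upper bound on $\bE[\psi\psi^\top]$ is also imported in \cite{gm},
but our main proof does not need it. All probabilities below are
conditional on the first two stages.

Stage~3 runs $\hat\Pi$ for $K$ independent episodes on each task. Fix a
step $h$. We omit this index whenever only one step is involved, so that
$\sigma=\sigma_h$. The features observed by task $t$ form the rows of
$\Psi_t\in\bR^{K\times d}$, and its rewards are $Y_t=\Psi_t\ths_t$. The
$TK$ rows are i.i.d. The \emph{original estimator} takes $\hB$ to be the
top $r$ left singular vectors of $\hTh_0$, where
\begin{equation}\label{eq:orig}
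\hTh_0=\frac1K\sum_{t=1}^T\Psi_t^\top Y_te_t^\top,\qquad
\hth_t=\hB(\Psi_t\hB)^\dagger Y_t.
\end{equation}
Stage~4 plans with the estimated rewards.

For $0<\delta_0\le0.1$ and constants $c,C>0$, Theorems~1--3 of \cite{gm}
make the following claims.
\begin{itemize}
\item[(G1)] $\SD(\hB,\Bs)\le\delta_0$ with probability at least
$1-\exp(T+d-c\delta_0^2K\zeta^4\sigma^2/d^2)$.
\item[(G2)] If $K\ge Cr(T+d)d^2/(\delta_0^2\sigma^2\zeta^4)$, then a
given task satisfies $\|\hth_t-\ths_t\|\le1.12\delta_0\sqrt d$ with
probability at least $1-3d^{-10}$.
\item[(G3)] At this sample size, $\Reg(N,T)=O(NTH\sqrt d\delta_0)$. The
constant obtained is $2.5$, and no probability is specified.
\end{itemize}

Our correction is to replace the data $(\Psi_t,Y_t)$ by
$(I_d,\Psi_t^\dagger Y_t)$ before applying \eqref{eq:orig}. Since
$\hB^\dagger=\hB^\top$ and the factor $1/K$ does not affect singular
vectors, the result is Algorithm~\ref{alg:main}. Ties in the SVD may be
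broken arbitrarily.

\begin{algorithm}[t]
\caption{Corrected MTRL-RL}\label{alg:main}
\begin{algorithmic}[1]
\Statex \textbf{Stages 1 and 2 (unchanged)}
\State Obtain the planner and the exploration policy $\hat\Pi$.
\Statex \textbf{Stage 3}
\State Run $\hat\Pi$ for $K$ episodes on each task.
\For{each step $h$}
\State $\hTh_0\gets[\Psi_1^\dagger Y_1,\dots,\Psi_T^\dagger Y_T]$
\State $\hB\gets$ top $r$ left singular vectors of $\hTh_0$
\State $\hTh=[\hth_1,\dots,\hth_T]\gets\hB\hB^\top\hTh_0$
\EndFor
\Statex \textbf{Stage 4 (unchanged)}
\State For each $t$, return an optimal policy $\hat\Pi^\star(t)$ for the
rewards $\langle\hth_{ht},\psi(s,a)\rangle$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis of Corrected MTRL-RL}\label{sec:analysis}
Throughout this section, Assumptions~\ref{as:rank} and~\ref{as:cover}
hold, $0<\delta_0\le0.1$, and the estimates are those of
Algorithm~\ref{alg:main}.

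\subsection{Preliminaries}
We use the Eckart--Young theorem \cite{ey}: if $B$ holds the top $r$
left singular vectors of $M$, then $BB^\top M$ is a closest matrix to
$M$ in Frobenius norm among those of rank at most $r$.

\begin{prop}\label{prop:svd}
Let $M$ and $B$ be as above. Let $A$ be a matrix of the same size and of
rank $r$, and let $B_A$ be an orthonormal basis of $\col(A)$. Then
\[
\sigma_r(A)\,\SD(B,B_A)\le\|BB^\top M-A\|_\F\le2\|M-A\|_\F.
\]
\end{prop}
\begin{proof}
Put $Q=I-BB^\top$. Since $B_A=AA^\dagger B_A$ and $QB=0$, we have
$QB_A=Q(A-BB^\top M)A^\dagger B_A$. The first inequality follows from
$\|A^\dagger\|=1/\sigma_r(A)$. The second follows from
$\|BB^\top M-M\|_\F\le\|A-M\|_\F$ and the triangle inequality.
\end{proof}

\subsection{Guarantees on Estimates of the Reward Matrices}
Call task $t$ \emph{deficient} if the rows of $\Psi_t$ do not span
$\bR^d$. Tasks are deficient independently, with a common probability
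$p$. Let $b$ be the number of deficient tasks.

The vector $\Psi_t^\dagger Y_t$ is the orthogonal projection of $\ths_t$
onto the row space of $\Psi_t$. It is always within $\sqrt d$ of
$\ths_t$, and it equals $\ths_t$ unless $t$ is deficient. Hence
$\|\hTh_0-\Ths\|_\F^2\le db$, and Proposition~\ref{prop:svd} gives
\begin{equation}\label{eq:det}
\sigma\,\SD(\hB,\Bs)\le\|\hTh-\Ths\|_\F\le2\sqrt{db}.
\end{equation}
The next lemma shows that deficient tasks are rare.

\begin{lemma}\label{lem:span}
We have $\zeta\le1$ and
$p\le\exp\big(2\sqrt d-K\zeta/(2\sqrt d)\big)$.
\end{lemma}
\begin{proof}
Let $U$ be a subspace of codimension $m\ge1$, and let $x_1,\dots,x_m$ be
an orthonormal basis of $U^\perp$. By Cauchy--Schwarz and
$\|\psi\|\le1$,
\[
\sum_{i=1}^m|\langle\psi,x_i\rangle|\le\sqrt m\,\mathbf 1\{\psi\notin U\}.
\]
Taking expectations gives
\begin{equation}\label{eq:escape}
\bP(\psi\notin U)\ge\zeta\sqrt{m/d}.
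\end{equation}
The case $m=d$ shows that $\zeta\le1$.

Let $m_k$ be the codimension of the span of the first $k$ rows of
$\Psi_t$, and set $Z_k=e^{2\sqrt{m_k}}\,\mathbf 1\{m_k>0\}$. Suppose
$m_k=m\ge1$. If the next row lies in the span, then $Z_{k+1}=Z_k$.
Otherwise, since $2\sqrt m-2\sqrt{m-1}\ge1/\sqrt m$,
\[
Z_{k+1}\le e^{-1/\sqrt m}Z_k\le\Big(1-\frac1{2\sqrt m}\Big)Z_k.
\]
Given the first $k$ rows, the second case has probability at least
$\zeta\sqrt{m/d}$ by \eqref{eq:escape}. The factors $\sqrt m$ cancel,
and $Z_k=0$ implies $Z_{k+1}=0$, so
\[
\bE Z_{k+1}\le\Big(1-\frac\zeta{2\sqrt d}\Big)\bE Z_k.
\]
Finally, $p\le\bE Z_K$ and $Z_0=e^{2\sqrt d}$.
\end{proof}

Because $\zeta^4\le\zeta$, the three theorems that follow imply
(G1), (G2) and (G3) for Algorithm~\ref{alg:main}.

\begin{theorem}\label{thm:sd}
For every $K$, we have $\SD(\hB,\Bs)\le\delta_0$ with probability at
least $1-\exp\big(T-\delta_0^2K\zeta\sigma^2/(8d^2)\big)$.
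\end{theorem}
\begin{proof}
Let $\beta=\delta_0^2\sigma^2/(4d)$, so that $\beta\le T/400$ by
\eqref{eq:sigma}. By \eqref{eq:det}, failure requires $b>\beta$.
Lemma~\ref{lem:span} gives $p\le p^{1/\sqrt d}\le e^{2-K\zeta/(2d)}$.
Summing over the possible sets of deficient tasks,
\[
\bP(b>\beta)\le2^Tp^\beta\le\exp\Big(T-\frac{\beta K\zeta}{2d}\Big),
\]
where we used $T\log2+2\beta\le T$.
\end{proof}

\begin{theorem}\label{thm:err}
Suppose that
\begin{equation}\label{eq:K}
K\ge\frac{32\,r(T+d)d^2}{\delta_0^2\sigma^2\zeta}.
\end{equation}
Then, for each $t$, we have $\|\hth_t-\ths_t\|\le\delta_0\sqrt d$ with
probability at least $1-2d^{-10}$.
\end{theorem}
\begin{proof}
By \eqref{eq:sigma} and \eqref{eq:K}, $K\ge32d/(\delta_0^2\zeta)$.
Lemma~\ref{lem:span} then gives
\begin{equation}\label{eq:p}
p\le e^{2\sqrt d-16\sqrt d/\delta_0^2}
\le e^{-10\sqrt d-4/\delta_0^2}\le\tfrac14\delta_0^2d^{-10}.
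\end{equation}
The failure probability in Theorem~\ref{thm:sd} is at most
$e^{-4d}\le d^{-10}$. So, with probability at least $1-2d^{-10}$, task
$t$ is not deficient and $\SD(\hB,\Bs)\le\delta_0$. On this event
$\hth_t=\hB\hB^\top\ths_t$. As $\ths_t\in\col(\Bs)$, it follows that
$\|\hth_t-\ths_t\|\le\delta_0\|\ths_t\|\le\delta_0\sqrt d$.
\end{proof}

\subsection{Regret Analysis}
\begin{theorem}\label{thm:reg}
Suppose that \eqref{eq:K} holds at every step. With probability at least
$1-d^{-10}$, for all $N$ and all initial states,
\[
\Reg(N,T)\le2NTH\sqrt d\,\delta_0.
\]
\end{theorem}
\begin{proof}
Along any trajectory, the true and estimated total rewards of task $t$
differ by at most $\Delta_t=\sum_h\|\hth_{ht}-\ths_{ht}\|$. The same is
therefore true of the two values of any policy. A policy that is optimal
for the estimated rewards loses at most $2\Delta_t$, so
\begin{equation}\label{eq:sim}
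\Reg(N,T)\le2N\sum_{t,h}\|\hth_{ht}-\ths_{ht}\|.
\end{equation}
Let $b_h$ be the number of deficient tasks at step $h$. By \eqref{eq:p}
and Markov's inequality, $\sum_hb_h\le\delta_0^2TH/4$ with probability
at least $1-d^{-10}$. On this event, Cauchy--Schwarz and \eqref{eq:det}
bound the sum in \eqref{eq:sim} by
\[
\Big(TH\sum_h4db_h\Big)^{1/2}\le TH\sqrt d\,\delta_0.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:exact}
If $K\ge\big(4d+2\sqrt d\log(TH/\eta)\big)/\zeta$, then by
Lemma~\ref{lem:span} no task is deficient at any step, with probability
at least $1-\eta$. All parameters are then recovered exactly, and the
regret is zero.
\end{remark}

\begin{remark}
The proof of (G2) in \cite{gm} concerns one task, as does
Theorem~\ref{thm:err}. No estimator can cover all tasks at once at that
sample size. Indeed, let $d=2$, let $\psi$ be uniform on $\{e_1,e_2\}$,
and draw the $\ths_t$ independently and uniformly from $\{e_1,e_1/2\}$.
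Then $\sigma^2\ge T/4$, so (G2) allows $K$ to stay fixed as
$T\to\infty$. With probability tending to one, some task observes only
$e_2$. Its error is then at least $1/4>1.12\delta_0\sqrt2$ with
conditional probability at least $1/2$.
\end{remark}

\section{Analysis of the Original Estimator}\label{sec:orig}
In this section the estimates are those of \eqref{eq:orig}, and
$\Sigma=\bE[\psi\psi^\top]$.

\subsection{A Counterexample}
\begin{prop}\label{prop:counter}
For all $d,T\ge2$ there is an instance with $H=r=1$ for which
Assumption~\ref{as:cover} can be satisfied and the following holds.
Under every exploration policy that satisfies it, with probability
tending to one as $K\to\infty$,
\begin{gather*}
\SD(\hB,\Bs)=1/\sqrt2,\qquad \min_t\|\hth_t-\ths_t\|\ge1/\sqrt2,\\
\Reg(N,T)=NT/3.
\end{gather*}
Hence (G1)--(G3) fail for \eqref{eq:orig}, whatever the constants.
\end{prop}
\begin{proof}
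Take a single state, so that the transitions are trivially linear, and
take $d$ actions. Set $\ths_t=e_1$ for every task, and
\[
\psi(1)=(e_1+e_2)/3,\qquad\psi(j)=e_j\quad(2\le j\le d).
\]
Action~1 pays $1/3$ and the others pay $0$. The features form a basis,
so a policy satisfies Assumption~\ref{as:cover} for some $\zeta>0$ if
and only if it gives every action positive probability. The further
condition $\Sigma\preceq I/(d\xi^2)$ of \cite{gm} holds for any
$0<\xi\le d^{-1/2}$.

With probability tending to one, every task plays action~1 at least
once. No other action contributes to $\Psi_t^\top Y_t$, so this vector
is then a positive multiple of $e_1+e_2$. Thus
$\hB=\pm(e_1+e_2)/\sqrt2$, which gives the first two assertions.
Moreover,
\[
\hth_t=\frac{\hB\hB^\top\Psi_t^\top Y_t}{\|\Psi_t\hB\|^2}
=c_t(e_1+e_2),\qquad c_t>0.
\]
The estimated rewards are $2c_t/3$ for action~1, $c_t$ for action~2, and
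$0$ for the rest. Every task chooses action~2 and loses $1/3$ per
episode. Neither $\zeta$ nor $\sigma=\sqrt T$ depends on $K$. Choosing
$\delta_0$ small and then $K$ large contradicts each of (G1)--(G3).
\end{proof}

\subsection{Guarantees under an Invariance Condition}
The missing hypothesis is that $\Sigma$ maps $\col(\Bs)$ into itself. It
holds, for example, when $\Sigma$ is a multiple of $I$. Under this
hypothesis, Proposition~\ref{prop:svd} also gives a short analysis of
\eqref{eq:orig}. We use two standard inequalities.
\begin{itemize}
\item[(a)] If $X$ is the average of $K$ independent centered vectors of
norm at most $2$, then $\bP(\|X\|\ge u)\le2e^{-Ku^2/8}$ for $u\ge0$
\cite[Theorem~3.5]{pinelis}.
\item[(b)] Let $\Psi\in\bR^{K\times d}$ have i.i.d.\ rows of norm at
most $1$, whose second moment matrix has extreme eigenvalues
$\lambda_{\min}$ and $\lambda_{\max}$. Then all eigenvalues of
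$\Psi^\top\Psi/K$ lie in $[\lambda_{\min}/2,2\lambda_{\max}]$ with
probability at least $1-2de^{-K\lambda_{\min}/8}$
\cite[Theorem~1.1]{tropp}.
\end{itemize}

\begin{theorem}\label{thm:orig}
Let Assumptions~\ref{as:rank} and~\ref{as:cover} hold, and let
$\delta_0>0$. Suppose that $\Sigma$ maps $\col(\Bs)$ into itself, and
let $\kappa$ be the condition number of $\Sigma$. Then the estimator
\eqref{eq:orig} satisfies $\SD(\hB,\Bs)\le\delta_0$ with probability at
least $1-\exp\big(T-\delta_0^2K\zeta^4\sigma^2/(96d^2)\big)$. If
\begin{equation}\label{eq:K2}
K\ge\max\Big\{\frac{1536\,\kappa(T+d)d^2}{\delta_0^2\sigma^2\zeta^4},\
\frac{88\,d\log d}{\zeta^2}\Big\},
\end{equation}
then, for each $t$, we have $\|\hth_t-\ths_t\|\le\delta_0\sqrt d$ with
probability at least $1-3d^{-10}$.
\end{theorem}
\begin{proof}
Put $\lambda=\zeta^2/d$. Jensen's inequality gives
$\Sigma\succeq\lambda I$. So $A=\Sigma\Ths$ has column space $\col(\Bs)$
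and $\sigma_r(A)\ge\lambda\sigma$. The columns $X_t$ of $\hTh_0-A$ are
independent, and (a) applies to them because rewards lie in $[0,1]$.
Hence
\[
\bE e^{K\|X_t\|^2/24}\le1+\int_1^\infty2z^{-3}\,dz=2.
\]
By Proposition~\ref{prop:svd}, $\SD(\hB,\Bs)>\delta_0$ forces
$\sum_t\|X_t\|^2>\delta_0^2\lambda^2\sigma^2/4$. By Markov's inequality,
this has probability at most $2^Te^{-K\delta_0^2\lambda^2\sigma^2/96}$,
which proves the first claim.

Now assume \eqref{eq:K2}. The first claim gives
$\SD(\hB,\Bs)\le\delta_0/(2\sqrt\kappa)$ except with probability
$e^{-4d}\le d^{-10}$. By (b), $\Psi_t$ has full column rank and
condition number at most $2\sqrt\kappa$, except with probability
$2d^{-10}$. Since $\hth_t$ is the least squares solution within
$\col(\hB)$,
\[
\|\Psi_t(\hth_t-\ths_t)\|\le\|\Psi_t(\hB\hB^\top\ths_t-\ths_t)\|.
\]
Therefore $\|\hth_t-\ths_t\|\le2\sqrt\kappa\,\SD(\hB,\Bs)\|\ths_t\|
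\le\delta_0\sqrt d$.
\end{proof}

\begin{remark}
Without invariance, the first paragraph of the proof shows that
$\col(\hB)$ converges in probability to $\col(\Sigma\Bs)\ne\col(\Bs)$.
So the original estimator satisfies (G1) for all $\delta_0$ and $K$
exactly when invariance holds.

Condition \eqref{eq:K2} differs from that of (G2) in two ways. It has
$\kappa$ in place of $r$, and $\kappa=1$ for isotropic features. It also
has a second term. That term is weaker than the requirement
$K\ge Crd^2/\zeta^4$, which appears in the proof of (G2) in \cite{gm}
but not in its statement. If the hypotheses of Theorem~\ref{thm:orig}
and \eqref{eq:K2} hold at every step, then \eqref{eq:sim} gives (G3)
with probability at least $1-3THd^{-10}$.
\end{remark}

\section{Conclusion and Future Work}\label{sec:concl}
The guarantees stated for MTRL-RL fail for the printed estimator, but
they hold in full after a one-line correction. They then follow from one
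estimate on the span of random vectors. The proof also shows, through
\eqref{eq:p}, that the sample size in (G2) already lets a task identify
its reward alone. These guarantees therefore do not demonstrate a gain
from sharing. With deterministic rewards, such a gain must be sought at
sample sizes too small for one task to span $\bR^d$, as in
\cite{nagaraj}. Finding a comparably short analysis of a
polynomial-time estimator in that regime is a natural next step.

\end{document}
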